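# Optimal Designs for Linear Functionals Which Are Not Known in Advance

Claude

*Autonomous unpublished manuscript*

An element of a convex symmetric class is observed through a compact operator in Gaussian white noise. One must select $n$ measurements, and only afterwards learns which linear functional from a given family is to be estimated. Mathé and Pereverzev solved this problem for fixed designs in Hilbert scales. Here the operator and the family are arbitrary, and the design may be random and adaptive. A modulus of continuity is presented which determines the best accuracy of linear strategies with random designs on every such class, up to absolute constants in the error and in $n$. On unit balls of spaces of type 2 it determines the best accuracy of all methods, so that neither adaption nor nonlinear estimation helps. On all other classes the best accuracy is determined as soon as $n$ exceeds an entropy threshold. The information complexity in Hilbert and Besov scales follows.

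*Key Words:* inverse problems; linear functionals; random design; adaption; modulus of continuity; information complexity.

## 1. INTRODUCTION

Consider observations

$$y=Ax+\delta\xi, \tag{1}$$

where $A$ is a compact linear operator, $\xi$ is Gaussian white noise, $\delta>0$, and $x$ belongs to a convex symmetric class $K$. Anderssen's data-functional strategy [2] estimates a linear functional $f(x)$ by a single measurement $\langle z,y\rangle$. Donoho [6] showed that the best such strategy is minimax up to a constant, and that its error is given by a modulus of continuity. His theorem needs no further assumption on $K$, $A$ or $f$.

The measurement $z$ depends on $f$, whereas data are usually collected before one knows what will be asked of them. Mathé and Pereverzev [14] therefore required the design, i.e., the collection of measurements, to be independent of $f$. They worked in a Hilbert scale, with solutions of smoothness $\mu$, functionals of smoothness $\nu$, and an operator which smooths by $a$. They proved that the best fixed design of size $n$ has error of order

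$$n^{-(\mu+\nu)}+\delta^{(\mu+\nu)/(a+\mu)}. \tag{2}$$

Hence about $\delta^{-1/(a+\mu)}$ measurements are needed to attain the accuracy of complete data.

Our aim is a theory of this design problem in the generality of Donoho's theorem. We keep the error criterion of [14], but also admit designs which are drawn at random or chosen sequentially from the data.

**Problem 1.A.** Given $K$, $A$ and a family $F$ of functionals, find the best accuracy of data-functional strategies based on a random design of size $n$ which is independent of $f\in F$.

We solve this in Section 3 for all $K,A,F,\delta$ and $n$. The answer is Donoho's modulus for a *fractional* design, which is an operator $0\le W\le I$ in place of a projection. It is subject to two constraints. Its trace must not exceed $n$, and neither must its number of degrees of freedom under a least favorable Gaussian prior.

**Problem 1.B.** Can adaptive designs or nonlinear estimators do better?

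For deterministic methods with exact data they cannot, by classical results of Bakhvalov and Smolyak; see [18]. For randomized methods this principle fails in general [9, 10]. If the error is measured in a norm, adaption can give unbounded savings even on a Euclidean ball [11, 12].

We show that the principle does hold for the criterion of [14], whenever $K$ is the unit ball of a space of type 2. Every adaptive nonlinear method with $n$ measurements is then matched, up to a multiple of the type constant, by a nonadaptive linear method with $8n$ measurements. Section 4 treats arbitrary classes. There nonlinear estimators may be necessary, but above an entropy threshold adaption again does not help.

**Problem 1.C.** How many measurements are needed to attain the accuracy of complete data, and can randomization reduce this number?

In Section 5 we find that (2) is replaced by

$$n^{-(\mu+\nu)-1/2}+(\delta/\sqrt n)^{(\mu+\nu)/(a+\mu+1/2)}+\delta^{(\mu+\nu)/(a+\mu)}. \tag{3}$$

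Thus small designs gain up to a factor $\sqrt n$, while the complexity found in [14] survives both randomization and adaption. In Besov scales new exponents appear, and randomization can reduce the complexity by a power of $\delta$.

## 2. SETUP

Let $K$ be the closed unit ball of a real normed space $X\neq\{0\}$. Let $A$ be a compact operator from $X$ to a separable real Hilbert space $Y$, which we may take to be infinite dimensional. Let $F\subset X^*$ be nonempty and bounded, and put $\|x\|_F:=\sup_{f\in F}|f(x)|$.

An *adaptive design* $\Phi$ of size $n$ uses a random seed, independent of the noise, and selects orthonormal $\phi_1,\dots,\phi_n\in Y$. Each $\phi_i$ is a measurable function of the seed and of the previous observations

$$y_j=\langle\phi_j,Ax\rangle+\delta\xi_j,\qquad j<i,$$

where the $\xi_j$ are independent standard normal variables. The seed and $y_1,\dots,y_n$ form the *record*. The record determines $\langle z,y\rangle$ for every $z$ in the span of the design. Hence any $n$ measurements can be obtained from an orthonormal design of size $n$.

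Put

$$r_n^{\rm ada}:=\inf_\Phi\ \sup_{f\in F}\ \inf_S\ \sup_{x\in K}\big(\mathbb E|f(x)-S|^2\big)^{1/2},$$

where $S$ is a measurable function of the record. We shall use the following variants.

- For $r_n^{\rm ran}$ the design depends on the seed only.
- For $r_n^{\rm lin}$ we require in addition that $S=\langle z_f,y\rangle$, where $z_f$ lies in the span of the design and depends only on $f$ and the seed.
- For $r_n^{\rm det}$ the design is fixed, as in [14].
- For $r(\delta)$ the estimator may use all of $y$.

Clearly $r_n^{\rm ada}\le r_n^{\rm ran}\le r_n^{\rm lin}$.

For a positive operator $W$ on $Y$ define the modulus

$$\omega(W):=\sup\{\|x\|_F:\ x\in K,\ \langle WAx,Ax\rangle\le\delta^2\}.$$

The set of fractional designs of size $n$ is $\mathcal W_n:=\{W:0\le W\le I,\ \operatorname{tr}W\le n\}$.

Gaussian priors will have the form $Ug$, where $g$ is standard normal in $\mathbb R^m$ and $U:\mathbb R^m\to X$ is linear. Let $\mathcal U$ consist of all such $U$, with any $m$, for which $\sum_i\|Ue_i\|^2\le1$. The Gaussian type 2 constant of $X$ is

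$$\tau(X):=\sup_{U\in\mathcal U}\big(\mathbb E\|Ug\|^2\big)^{1/2}\in[1,\infty].$$

It equals 1 for Hilbert spaces. It is finite for $L_p$, for the Sobolev spaces $W_p^\mu$ and for the Besov spaces $B^\mu_{p,q}$, provided $2\le p,q<\infty$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the quadratic form $t\mapsto\delta^{-2}\langle WAUt,AUt\rangle$ on $\mathbb R^m$. The *number of degrees of freedom* is

$$\operatorname{df}(W,U):=\sum_j\min\{1,\lambda_j\}.$$

Suppose that this form agrees, on a subspace of codimension at most $k$, with a nonnegative form of trace at most $\sigma$. Then interlacing of eigenvalues gives

$$\operatorname{df}(W,U)\le k+\sigma. \tag{4}$$

Our results are expressed by the two quantities

$$\omega_n:=\inf_{W\in\mathcal W_n}\omega(W),\qquad
\Omega_n:=\sup_{U\in\mathcal U}\ \inf\{\omega(W):W\in\mathcal W_n,\ \operatorname{df}(W,U)\le n\}. \tag{5}$$

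Taking $U=0$ shows that $\omega_n\le\Omega_n$.

We need two standard facts. First, let $B$ be a bounded operator from $X$ to a Hilbert space. Suppose that $|f(x)|\le\varepsilon$ whenever $x\in K$ and $\|Bx\|\le\delta$. Then there is $z$ with

$$\|f-B^*z\|+\delta\|z\|\le\varepsilon. \tag{6}$$

This follows by extending $(x,Bx)\mapsto f(x)$ from the graph of $B$ by the Hahn–Banach theorem, for the norm $\max\{\|x\|,\|u\|/\delta\}$.

Second, let $P_0,P_h$ be the laws of the data under $x=0$ and $x=h\in K$, and suppose that $\operatorname{KL}(P_0\|P_h)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\mathbb E_0S^2+\mathbb E_h(S-f(h))^2\ge f(h)^2/4$, and

$$\text{every estimator of } f \text{ has error at least } |f(h)|/3. \tag{7}$$

In particular $r(\delta)\le\omega(I)\le3r(\delta)$.

**Remark 2.1.** Relaxing a design to a fractional one goes back to Elfving and Kiefer; see [16]. The quantity $\operatorname{df}$ is a version of the effective dimension of ridge regression [20]. Estimating $f(x)$ from a short summary of $x$ is also studied in communication complexity, without an operator or noise; see [3].

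## 3. THE OPTIMAL RANDOM DESIGN

The following theorem solves Problem 1.A, and for spaces of type 2 also Problem 1.B.

**Theorem 3.1.** *There is an absolute constant $c$ such that, for all $X,A,F$, all $\delta>0$ and all $n\ge1$,*

$$r^{\rm lin}_{2n}\le4\,\Omega_n,\qquad \Omega_{4n}\le c\,r_n^{\rm lin}. \tag{8}$$

*If $\tau(X)<\infty$, then also*

$$\Omega_{4n}\le c\,\tau(X)\,r_n^{\rm ada},\qquad\text{and hence}\qquad r^{\rm lin}_{8n}\le4c\,\tau(X)\,r_n^{\rm ada}. \tag{9}$$

The main task is to extract a fractional design from an arbitrary adaptive method. We run the method on a Gaussian element, which acts as additional noise for any signal added to it. This element may leave $K$, so we only obtain statements which hold with a fixed probability. The next lemma turns these into uniform statements without a logarithmic loss.

**Lemma 3.1.** *Let $Z$ be a bounded subset of a finite-dimensional subspace of a Hilbert space, and let $\varepsilon>0$. Let $V$ be a random subspace of dimension at most $n$ such that*

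$$\mathbb P(\operatorname{dist}(z,V)\le\varepsilon)\ge3/4\qquad\text{for every } z\in Z.$$

*Then there is a subspace $V_0$ with $\dim V_0\le2n$ and $\operatorname{dist}(z,V_0)\le3\varepsilon$ for every $z\in Z$.*

**Proof.** The hypothesis passes to the closure, so we may assume that $Z$ is compact. Choose $k\ge0$ and $z_1,\dots,z_k\in Z$ which maximize $(3\varepsilon)^{-k}\operatorname{vol}(z_1,\dots,z_k)$. Here $\operatorname{vol}$ is the volume of the parallelepiped, and it equals 1 for $k=0$. Let $V_0$ be the span of these points.

Adding a point cannot increase the value, so all of $Z$ lies within $3\varepsilon$ of $V_0$. Removing a point cannot increase it either. Hence each $z_i$ has distance at least $3\varepsilon$ from the span of the others, and the biorthogonal vectors $b_i\in V_0$ satisfy $\|b_i\|\le1/(3\varepsilon)$.

Some realization of $V$ lies within $\varepsilon$ of $l\ge3k/4$ of the points, say the first $l$. Let $P$ be the orthogonal projection onto it. Write the $l\times l$ identity matrix as $L+R$, where

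$$L_{ij}=\langle b_i,Pz_j\rangle,\qquad R_{ij}=\langle b_i,(I-P)z_j\rangle .$$

The matrix $R$ is a product of two factors with Hilbert–Schmidt norms at most $\sqrt l/(3\varepsilon)$ and $\sqrt l\,\varepsilon$. Its nuclear norm is therefore at most $l/3$. On the other hand, $R$ acts as the identity on $\ker L$, which has dimension at least $l-n$. Thus $l-n\le l/3$, and $k\le4l/3\le2n$. ∎

**Proposition 3.1.** *Let $U:\mathbb R^m\to X$ be linear, and fix an adaptive design of size $n$. Let $P_h$ be the joint law of $g$ and the record when $x=Ug+h$. Suppose that for some $\varepsilon>0$ there are estimators $S_f$ with*

$$P_h\big(|S_f-f(Ug+h)|>\varepsilon\big)\le1/9\qquad\text{for all } f\in F,\ h\in\tfrac12K. \tag{10}$$

*Then there are an orthogonal projection $Q$ of rank at most $2n$ and an operator $0\le M\le I$ such that*

$$\operatorname{tr}M+\delta^{-2}\|M^{1/2}AU\|_{\rm HS}^2\le3n \tag{11}$$

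*and $\omega(Q+M)\le30\varepsilon$.*

**Proof.** *Step 1: the posterior.* Put $B=AU$. Equip $Y$ with the equivalent Hilbert norm

$$[z]^2:=\delta^2\|z\|^2+\|B^*z\|^2,$$

which is the variance of $\langle z,Bg+\delta\xi\rangle$. For a finite-dimensional subspace $V$ with a $[\cdot]$-orthonormal basis $(\psi_i)$, put $J_V:=\sum_i\psi_i\otimes\psi_i$. Then

$$\langle J_Vu,u\rangle=\sup\{\langle z,u\rangle^2:z\in V,\ [z]\le1\}. \tag{12}$$

Consequently $J_V$ increases with $V$, and

$$\delta^2J_V\le I,\qquad \delta^2\operatorname{tr}J_V+\|J_V^{1/2}B\|^2_{\rm HS}=\sum_i[\psi_i]^2=\dim V. \tag{13}$$

For $h=0$, the mean square error of $\langle z,y\rangle$ as an estimator of $f(Ug)$ is

$$R_f(z):=\|U^*f-B^*z\|^2+\delta^2\|z\|^2=R_f(z_f^*)+[z-z_f^*]^2,$$

where $z_f^*=(\delta^2I+BB^*)^{-1}BU^*f$. The points $z_f^*$, $f\in F$, form a bounded subset of the range of $B$. Let $z_f(V)$ be the minimizer of $R_f$ over $V$.

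From now on $V$ denotes the span of the realized design. As a function of $g$, the likelihood of a record is the same as if that design had been fixed in advance. Hence, under $P_h$ and given the record, $f(Ug+h)$ is normal with variance $R_f(z_f(V))$ and mean

$$m_h:=f(h)+\langle z_f(V),y\rangle-\langle z_f(V),Ah\rangle. \tag{14}$$

Orthonormalize $\phi_1,\phi_2,\dots$ successively with respect to $[\cdot]$, obtaining $\psi_1,\psi_2,\dots$. For the same reason, under $P_h$ and given the past, $\langle\psi_i,y\rangle$ is normal with mean $\langle\psi_i,Ah\rangle$ and variance 1. Write $\bar P_h$ for the law of the record alone. The chain rule for relative entropy gives

$$\operatorname{KL}(\bar P_0\|\bar P_h)=\tfrac12\,\mathbb E_0\langle J_VAh,Ah\rangle. \tag{15}$$

*Step 2: construction of $Q$ and $M$.* Let $G_{f,h}$ be the set of records given which, under $P_h$, the event $|S_f-f(Ug+h)|\le\varepsilon$ has probability greater than $1/2$. By (10) and Markov's inequality, $\bar P_h(G_{f,h})\ge7/9$.

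A normal law which gives mass greater than $1/2$ to an interval of length $2\varepsilon$ has its mean in that interval and has standard deviation at most $2\varepsilon$. Thus, on $G_{f,h}$,

$$|S_f-m_h|\le\varepsilon,\qquad [z_f(V)-z_f^*]\le2\varepsilon,\qquad \delta\|z_f(V)\|\le2\varepsilon. \tag{16}$$

Apply Lemma 3.1 under $\bar P_0$, in the norm $[\cdot]$. We obtain a fixed subspace $V_0$ with $\dim V_0\le2n$, and points $v_f\in V_0$ with $[v_f-z_f^*]\le6\varepsilon$ for all $f\in F$. Let $Q$ be the orthogonal projection onto $V_0$ in the original inner product, and put

$$M:=\delta^2\,\mathbb E_0J_{V_0+V}.$$

Then $0\le M\le I$ and (11) follow from (13).

*Step 3: the modulus.* Let $f\in F$, and let $x\in K$ satisfy $\langle(Q+M)Ax,Ax\rangle\le\delta^2$. Put $h=x/2$. Then

$$\|QAh\|\le\delta/2,\qquad \mathbb E_0\langle J_{V_0+V}Ah,Ah\rangle\le1/4 .$$

By (15) and Pinsker's inequality, $\bar P_0$ and $\bar P_h$ have total variation distance at most $1/4$. By Markov's inequality, the event $H:=\{\langle J_{V_0+V}Ah,Ah\rangle\le1\}$ has $\bar P_0$-probability at least $3/4$. Therefore

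$$\bar P_0(G_{f,0}\cap G_{f,h}\cap H)\ge1-\tfrac29-\big(\tfrac29+\tfrac14\big)-\tfrac14>0 .$$

Fix a record in this intersection, and write $z=z_f(V)$. Both $m_0$ and $m_h$ lie within $\varepsilon$ of $S_f$, so (14) yields

$$|f(h)-\langle z,Ah\rangle|\le2\varepsilon .$$

By (16) we have $[z-v_f]\le8\varepsilon$, and hence $\delta\|v_f\|\le10\varepsilon$. Since $z-v_f\in V_0+V$, it follows from (12) that

$$|\langle z,Ah\rangle|\le|\langle v_f,QAh\rangle|+|\langle z-v_f,Ah\rangle|\le5\varepsilon+8\varepsilon .$$

Thus $|f(x)|=2|f(h)|\le30\varepsilon$. ∎

For the upper bound we use Gaussian sampling. Let $\gamma_1,\gamma_2,\dots$ be independent white noises in $Y$, which form part of the seed. For fixed $\zeta,\eta\in Y$, the product $\langle\zeta,\gamma_i\rangle\langle\eta,\gamma_i\rangle$ has mean $\langle\zeta,\eta\rangle$ and variance $\|\zeta\|^2\|\eta\|^2+\langle\zeta,\eta\rangle^2$. Hence

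$$\mathbb E\Big|\frac1n\sum_{i=1}^n\langle\zeta,\gamma_i\rangle\langle\eta,\gamma_i\rangle-\langle\zeta,\eta\rangle\Big|^2\le\frac2n\|\zeta\|^2\|\eta\|^2. \tag{17}$$

If $M\ge0$ has finite trace, then $M^{1/2}\gamma_i$ and $M^{1/2}y$ belong to $Y$ almost surely. In this case $\langle M^{1/2}y,\gamma_i\rangle=\langle M^{1/2}\gamma_i,y\rangle$ is a single measurement.

**Proof of Theorem 3.1.** *The upper bound.* Let $\varepsilon>\Omega_n$. Call a pair $(Q,M)$ *admissible* if $Q$ is an orthogonal projection of rank at most $n$, $M\in\mathcal W_n$, and $\omega(Q+M)\le\varepsilon$.

Choose $x_1,\dots,x_m\in K$ such that the points $u_k=Ax_k$ form a $\delta$-net of $AK$. We claim that for every probability vector $\pi$ there is an admissible pair with

$$\sum_k\pi_k\langle Mu_k,u_k\rangle\le n\delta^2. \tag{18}$$

To see this, define $U\in\mathcal U$ by $Ue_k=\sqrt{\pi_k}\,x_k$. By (5) there is $W\in\mathcal W_n$ with $\omega(W)\le\varepsilon$ and $\operatorname{df}(W,U)\le n$. Let $P$ project onto the left singular vectors of $\delta^{-1}W^{1/2}AU$ whose singular values exceed 1. Its rank is at most $n$. Put $M=W^{1/2}(I-P)W^{1/2}$, and let $Q$ project onto the range of $W^{1/2}P$. Then $M\le W\le Q+M$, so the pair is admissible. The left side of (18) equals $\delta^2\sum_{\lambda_j\le1}\lambda_j$, which proves the claim.

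It follows that there is a random admissible pair, taking finitely many values, with $\mathbb E\langle Mu_k,u_k\rangle<2n\delta^2$ for all $k$. Otherwise we could separate the convex hull of the vectors $(\langle Mu_k,u_k\rangle)_{k\le m}$ from $(-\infty,2n\delta^2)^m$, and would obtain a probability vector for which (18) is impossible. By the net property,

$$\mathbb E\langle MAx,Ax\rangle\le(\sqrt{2n}+1)^2\delta^2\le6n\delta^2,\qquad x\in K. \tag{19}$$

The design is as follows. Draw $(Q,M)$, and measure $Qy$ and $\langle M^{1/2}\gamma_i,y\rangle$ for $i\le n$. This uses at most $2n$ measurements and does not depend on $f$.

Given $f\in F$, apply (6) to the operator $x\mapsto(QAx,M^{1/2}Ax)$. We obtain $v$ in the range of $Q$ and $\zeta\in Y$ such that $z=v+M^{1/2}\zeta$ satisfies

$$\|f-A^*z\|+\delta(\|v\|^2+\|\zeta\|^2)^{1/2}\le\varepsilon .$$

Put

$$S_f:=\langle v,y\rangle+\frac1n\sum_{i=1}^n\langle\zeta,\gamma_i\rangle\langle M^{1/2}\gamma_i,y\rangle. \tag{20}$$

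Given the pair and $y$, this has mean $\langle z,y\rangle$. The mean square error of $\langle z,y\rangle$ is at most $\|f-A^*z\|^2+\delta^2\|z\|^2\le2\varepsilon^2$. By (17) and (19), the sampling adds at most

$$\frac{2\varepsilon^2}{n\delta^2}\,\mathbb E\big(\langle MAx,Ax\rangle+\delta^2\operatorname{tr}M\big)\le14\varepsilon^2 .$$

Hence $r_{2n}^{\rm lin}\le4\varepsilon$.

*The lower bounds.* Fix $U\in\mathcal U$. Suppose that (10) holds for $U/\theta$ with some $\theta\ge1$. Take $Q,M$ from Proposition 3.1 and put

$$W:=\tfrac12(Q+\theta^{-2}M).$$

By (11) and (4), we have $W\in\mathcal W_{4n}$ and $\operatorname{df}(W,U)\le2n+3n/2\le4n$. Since $Q+M\le2\theta^2W$, scaling gives

$$\omega(W)\le30\sqrt2\,\theta\varepsilon. \tag{21}$$

It remains to verify (10). First consider a nonadaptive linear method with error at most $r$, and put $\ell=A^*z_f-f$. Under $P_h$, with $\theta=1$, its mean square error is

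$$\sum_i\mathbb E\,\ell(Ue_i)^2+\big(\mathbb E\,\ell(h)^2+\delta^2\,\mathbb E\|z_f\|^2\big)\le r^2\sum_i\|Ue_i\|^2+r^2\le2r^2 .$$

So (10) holds with $\varepsilon=5r$.

Next consider an adaptive method with error at most $r$, and take $\theta=10\tau(X)$. The element $Ug/\theta$ lies outside $\frac12K$ with probability at most $1/25$. When it lies inside, we have $Ug/\theta+h\in K$, and the error exceeds $4r$ with conditional probability at most $1/16$. Since $1/25+1/16<1/9$, condition (10) holds with $\varepsilon=4r$.

Inserting these values in (21) and taking the supremum over $U$ completes the proof. ∎

We record a simple lower bound for later use.

**Proposition 3.2.** *Suppose that $x_1,\dots,x_{2n}\in K$ and $f_1,\dots,f_{2n}\in F$ satisfy $f_i(x_i)=\eta>0$ and $f_i(x_j)=0$ for $i\ne j$. Then $\Omega_n\ge\eta/\sqrt{8n}$.*

**Proof.** Put $Ue_i=x_i/\sqrt{2n}$, and let $\operatorname{df}(W,U)\le n$. At least $n$ of the $\lambda_j$ are at most 1. The projection $P$ onto the corresponding eigenvectors has a diagonal entry $P_{ii}\ge1/2$. Then $x=UPe_i$ lies in $K$, satisfies $\langle WAx,Ax\rangle\le\delta^2$, and has $f_i(x)=\eta P_{ii}/\sqrt{2n}$. ∎

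**Remark 3.1.** The estimator in (17) is the basic method of Mathé [13]; with random signs it is the sketch of [1]. Gaussian priors were used for Monte Carlo lower bounds by Heinrich [7], and for proving near-optimality of linear estimates under a given design by Juditsky and Nemirovski [8]. Hiding a signal in a Gaussian background is a familiar device in sparse recovery [15]. The choice of points in Lemma 3.1 is Auerbach's maximal volume argument.

## 4. THE OPTIMAL RANDOM DESIGN WHEN THE CLASS IS ARBITRARY

Without type 2, nonlinear estimators can beat $\Omega_n$. We now show that they remove the constraint on the degrees of freedom altogether, provided that

$$AK\text{ can be covered by } 2^n \text{ balls of radius } \delta\sqrt n. \tag{22}$$

In the Hilbert scale this holds once $n$ exceeds a multiple of $\delta^{-1/(a+\mu+1/2)}$, which is well below the complexity found in [14].

**Theorem 4.1.** *For all $X,A,F,\delta$ and $n$ we have $\omega_n\le3r_n^{\rm ada}$. Under (22) we have $r_{7n}^{\rm ran}\le6\omega_n$, and consequently*

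$$\omega_n/8\le r_{7n}^{\rm ada}\le r_{7n}^{\rm ran}\le6\,\omega_n .$$

**Proof.** Given an adaptive design of size $n$, let $W$ be the expectation under $x=0$ of the orthogonal projection onto its span. Then $W\in\mathcal W_n$. By (15) with $U=0$, the relative entropy between the records for $x=0$ and $x=h$ is $\langle WAh,Ah\rangle/(2\delta^2)$. The first claim now follows from (7).

For the upper bound let $W\in\mathcal W_n$ and $\eta=W^{1/2}y$. Measure $\langle\eta,\gamma_i\rangle$ for $i\le7n$. Let $\mathcal C$ be the image under $W^{1/2}$ of the set of centers in (22). Choose $\hat c\in\mathcal C$ to minimize

$$\sum_{i=n+1}^{7n}\langle\eta-c,\gamma_i\rangle^2=\|\eta-c\|^2\chi_c .$$

Given $y$, each $\chi_c$ has the chi-square law with $6n$ degrees of freedom. (If $\eta=c$, define $\chi_c$ by means of any fixed unit vector.)

Fix $c_0\in\mathcal C$ within $\delta\sqrt n$ of $W^{1/2}Ax$. Then $\mathbb E\|\eta-c_0\|^2\le2n\delta^2$, and

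$$\|\eta-\hat c\|^2\le\|\eta-c_0\|^2\,\chi_{c_0}\max_{c\in\mathcal C}\chi_c^{-1}.$$

We estimate the last two factors conditionally on $y$. For $k=n+1$,

$$\mathbb E\chi_c^{-k}=\prod_{j=1}^k(6n-2j)^{-1}\le(2n)^{-k}.$$

Hence $\max_c\chi_c^{-1}$ has $L_k$-norm, and therefore $L_2$-norm, at most $2^{n/k}/(2n)\le1/n$. The $L_2$-norm of $\chi_{c_0}$ is at most $7n$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\eta-\hat c\|^2\le14n\delta^2. \tag{23}$$

Given $f$, use (6) to choose $\zeta$ with $\|f-A^*W^{1/2}\zeta\|+\delta\|\zeta\|\le\omega(W)$, and put

$$S_f:=\langle\zeta,\hat c\rangle+\frac1n\sum_{i=1}^n\langle\zeta,\gamma_i\rangle\langle\eta-\hat c,\gamma_i\rangle .$$

Given $y$ and $\hat c$, this has mean $\langle\zeta,\eta\rangle$, whose mean square error is at most $\omega(W)^2$. By (17) and (23), the sampling adds at most $28\,\omega(W)^2$. Thus $r_{7n}^{\rm ran}\le6\omega_n$.

Finally, $\omega(W/7)\le\sqrt7\,\omega(W)$ gives $\omega_n\le\sqrt7\,\omega_{7n}\le8r_{7n}^{\rm ada}$. ∎

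**Remark 4.1.** Averaging an adaptive design under a null hypothesis is standard in adaptive sensing; compare [4]. Selecting from a finite set by means of random measurements is a familiar idea in compressed sensing [5]. Here the selected point serves only as a control variate.

**Example 1.** The factor $\tau(X)$ in (9) has the right order. Fix an integer $k\ge1$. Let $X=\ell_1^m$ with $m=8kn$, let $A$ be the inclusion into $\ell_2$, and let $F$ be the Euclidean unit ball. Then $\tau(X)\le\sqrt m$.

By Schütt's theorem [17], $AK$ is covered by $2^n$ balls of radius $c_kn^{-1/2}$. So (22) holds for $\delta=c_k/n$. Taking $W=(n/m)I$ on $\mathbb R^m$, Theorem 4.1 gives $r_{7n}^{\rm ran}=O(1/n)$. On the other hand, (8) and Proposition 3.2 give $r^{\rm lin}_{kn}\ge c^{-1}(32kn)^{-1/2}$.

## 5. COMPLEXITY ISSUES

Following [14], define the information complexity

$$\mathcal N^{\rm ada}(\delta):=\inf\{n:r_n^{\rm ada}\le C\,r(\delta)\},$$

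where $C$ is a fixed, sufficiently large constant. Define $\mathcal N^{\rm ran}$ and $\mathcal N^{\rm det}$ likewise. The constants implied by $\asymp$ and $\lesssim$ do not depend on $n$ or $\delta$.

We begin with Hilbert balls, for which the two constraints in $\Omega_n$ decouple. Identify $X^*$ with $X$, and let

$$d_n:=\inf_{\dim V\le n}\ \sup_{f\in F}\operatorname{dist}(f,V).$$

**Theorem 5.1.** *Let $X$ be a Hilbert space. For every compact $A$ and every bounded $F$,*

$$\Omega_n\ge\max\Big\{\omega_n,\ \frac{d_{2n}}{6\sqrt n}\Big\},\qquad \Omega_{2n}\le2\omega_n+\frac{d_n}{\sqrt n}.$$

**Proof.** For the first bound we may assume $d_{2n}>0$. Choose $f_1,\dots,f_{2n}\in F$ which span at least half the supremum of all such volumes. Each $f_i$ then has distance at least $d_{2n}/2$ from the span of the others, since otherwise an exchange would more than double the volume. The biorthogonal vectors therefore have norm at most $2/d_{2n}$, and Proposition 3.2 applies with $\eta=d_{2n}/2$.

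For the second bound let $W\in\mathcal W_n$ and $\dim V\le n$. Define an operator $0\le W'\le W$ by the quadratic form

$$\langle W'u,u\rangle:=\min_{x'\perp V}\big\{\|W^{1/2}(u-Ax')\|^2+n\delta^2\|x'\|^2\big\}.$$

For $x'\perp V$ we have $\langle W'Ax',Ax'\rangle\le n\delta^2\|x'\|^2$. Given $U\in\mathcal U$, the maps $U$ and $P_{V^\perp}U$ agree on a subspace of codimension at most $n$. Hence (4) gives $\operatorname{df}(W',U)\le2n$.

Let $x\in K$ satisfy $\langle W'Ax,Ax\rangle\le\delta^2$. The corresponding minimizer $x'$ has $\|x'\|\le n^{-1/2}$ and $\|W^{1/2}A(x-x')\|\le\delta$. In particular $x-x'\in2K$, and

$$\|x\|_F\le2\omega(W)+n^{-1/2}\sup_{f\in F}\operatorname{dist}(f,V).$$

Take the infimum over $W$ and $V$. ∎

We apply this to the setting of [14]. Let $\|x\|_\lambda=\|L^\lambda x\|$, where $L$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues of order $j$. Suppose that $\|Ax\|\asymp\|x\|_{-a}$. Let $K$ and $F$ be the unit balls of $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$, where $a\ge0$, $\mu>0$ and $-\mu<\nu\le a$.

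**Corollary 5.1.** *For $n\ge1$ and $0<\delta\le1$, both $r_n^{\rm lin}$ and $r_n^{\rm ada}$ are of the order (3). In particular $\mathcal N^{\rm ada}(\delta)\asymp\delta^{-1/(a+\mu)}$.*

**Proof.** Put $s=a+\mu$ and $\rho=\mu+\nu$. Then $\|x\|_F=\|x\|_{-\nu}$ and $d_n\asymp n^{-\rho}$. Let

$$N=\big\lceil\min\{\delta^{-1/s},(n/\delta^2)^{1/(2s+1)}\}\big\rceil,\qquad w=\min\{1,n/N\},$$

so that $wN^{-2s}\asymp\delta^2$. By Theorems 3.1 and 5.1, formula (3) will follow from $\omega_n\asymp N^{-\rho}$.

Let $Q$ project onto the span of $Ae_1,\dots,Ae_N$, and take $W=wQ$. If $x\in K$ and $\langle WAx,Ax\rangle\le\delta^2$, then $\|Ax\|\lesssim\delta/\sqrt w+N^{-s}\lesssim N^{-s}$. Interpolation gives

$$\|x\|_{-\nu}\le\|x\|_{-a}^{\rho/s}\|x\|_\mu^{1-\rho/s}\lesssim N^{-\rho}.$$

Conversely, let $W\in\mathcal W_n$. Its compression to the span of $Ae_{N+1},\dots,Ae_{2N}$ has an eigenvalue at most $w$. This yields $x$ with $\|x\|_\mu=1$, $\langle WAx,Ax\rangle\lesssim\delta^2$ and $\|x\|_{-\nu}\asymp N^{-\rho}$. Hence $\omega(W)\gtrsim N^{-\rho}$.

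The last assertion follows from (3) and $r(\delta)\asymp\delta^{\rho/s}$; see [14, Theorem 3.1]. ∎

We turn to Besov scales, in sequence form. Let $x=(x_N)$, where $N=1,2,4,\dots$ and $x_N\in\mathbb R^N$. Put $|x_N|_p=N^{1/2-1/p}\|x_N\|_{\ell_p}$. For $1\le p,q\le\infty$, let $Y=\ell_2$ and

$$\|x\|=\sup_NN^\mu|x_N|_p,\qquad\|x\|_F=\sup_NN^{-\nu}|x_N|_q,\qquad(Ax)_N=N^{-a}x_N .$$

Thus $K$ is the unit ball of $b^\mu_{p,\infty}$, and $F$ is the unit ball of $b^\nu_{q',1}$, where $1/q+1/q'=1$. Define

$$s_0=a+\mu,\qquad \rho_0=\mu+\nu,\qquad s_1=s_0+\tfrac12-\tfrac1p,\qquad\rho_1=\rho_0+\tfrac1q-\tfrac1p,$$

and assume $0<\rho_l\le s_l$ for $l=0,1$. Put

$$\alpha=\min_l\frac{\rho_l}{s_l},\qquad\beta_l=\frac{2s_l+1}{\rho_l},\qquad\beta=\max_l\beta_l .$$

**Theorem 5.2.** *If $q$ lies strictly between $p$ and $2$, assume that $\beta_0\ne\beta_1$. Then, as $\delta\to0$,*

$$r(\delta)\asymp\delta^\alpha,\qquad\mathcal N^{\rm ada}(\delta)\asymp\mathcal N^{\rm ran}(\delta)\asymp\delta^{2-\alpha\beta}.$$

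**Proof.** We first show that, for $\delta\le1$,

$$\omega_n\asymp\delta^\alpha+(\delta^2/n)^{1/\beta}. \tag{24}$$

On level $N$, take a vector of norm 1 in $X$ whose entries are all equal ($l=0$), or which has one nonzero entry ($l=1$). It satisfies $\|Ax\|=N^{-s_l}$ and $\|x\|_F=N^{-\rho_l}$. Given $W\in\mathcal W_n$, averaging shows that some signed permutation of it has

$$\langle WAx,Ax\rangle\le\min\{1,n/N\}N^{-2s_l}.$$

Choose the least dyadic $N$ for which the right side is at most $\delta^2$. This proves the lower bound in (24). The same vectors give $\omega(I)\gtrsim\delta^\alpha$.

For the upper bound let $0<\varepsilon<1$ and $N_l=\varepsilon^{-1/\rho_l}$. Suppose that $x\in K$ and $N^{-\nu}|x_N|_q>\varepsilon$. Comparing $|\cdot|_q$ with $|\cdot|_2$ and with $|\cdot|_p$ gives

$$\|(Ax)_N\|>\varepsilon N^{\rho_i-s_i},\qquad N<N_k. \tag{25}$$

Here we may take $i=0$ if $q\le2$ and $i=1$ if $q\ge2$. Likewise we may take $k=0$ if $q\le p$ and $k=1$ if $q\ge p$.

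We choose $i=k$ unless $q$ lies strictly between $p$ and 2. In that case $N_i<N_k$. Writing $1/q=(1-\theta)/p+\theta/2$, Hölder's inequality then also gives

$$\|(Ax)_N\|>\varepsilon^{1/\theta}N^\kappa,\qquad\kappa=\rho_0/\theta-s_0=\rho_1/\theta-s_1. \tag{26}$$

The assumption $\beta_0\ne\beta_1$ implies $\kappa\ne1/2$.

Let $\sigma_N$ be the lower bound in (25) for $N\le N_i$, and the lower bound in (26) for $N_i<N\le N_k$. Let $W$ multiply level $N$ by $w_N=\delta^2/\sigma_N^2$ if $N\le N_k$, and by zero otherwise. By construction $\omega(W)\le\varepsilon$.

On each of the two ranges, $w_N$ is a constant times a power of $N$. It is nondecreasing on the first range, and it takes the value $\delta^2\varepsilon^{-2s_l/\rho_l}$ at an endpoint $N_l$. The sums of $Nw_N$ over both ranges are geometric, with ratio different from 1. Hence

$$\|W\|\le\delta^2\varepsilon^{-2/\alpha},\qquad\operatorname{tr}W\lesssim\delta^2\varepsilon^{-\beta}.$$

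Thus $W\in\mathcal W_n$ if $\varepsilon$ is a large multiple of the right side of (24). If that multiple is at least 1, take $W=0$ instead. This proves (24).

Since $\omega(I)\le\omega_n$ for all $n$, we obtain $r(\delta)\asymp\delta^\alpha$. Theorem 4.1 and (24) give $\mathcal N^{\rm ada}(\delta)\gtrsim\delta^{2-\alpha\beta}$.

It remains to check (22). Since $s_0>\max\{0,1/p-1/2\}$, the set $AK$ is covered by $2^n$ balls of radius $O(n^{-s_0})$; see [19, Section 8]. So (22) holds once $n$ exceeds a multiple of $\delta^{-1/(s_0+1/2)}$. If $l$ attains the minimum in $\alpha$, then

$$\alpha\beta-2\ge1/s_l\ge1/(s_0+1/2).$$

Hence Theorem 4.1 applies when $n$ is a large multiple of $\delta^{2-\alpha\beta}$, and gives $r_{7n}^{\rm ran}\lesssim\delta^\alpha$. ∎

**Example 2.** Take direct observations of an element of the Zygmund class, so that $a=0$, $\mu=1$ and $p=\infty$. Let $\nu=0$ and $q=4$. Then $\alpha=5/6$ and $\beta=16/5$, and we obtain

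$$\mathcal N^{\rm ran}(\delta)\asymp\delta^{-2/3},\qquad\text{whereas}\qquad\mathcal N^{\rm det}(\delta)\gtrsim\delta^{-5/6}.$$

To see the second bound, fix a design of size $n$ and a level with $2n\le N<4n$. On this level $K$ is a cube. Its section by the kernel of the measurements has an extreme point $x$, and at least $N-n$ coordinates of $x$ have maximal modulus. Thus $\|x\|_F\gtrsim1/n$. The design cannot distinguish $x$ from $-x$, so $r_n^{\rm det}\gtrsim1/n$.

Such savings are possible only if the family $F$ is restricted. Call a design *$\kappa$-universal* if it allows each $f\in X^*$ to be estimated with at most $\kappa$ times the minimal error for that $f$ from complete data.

**Theorem 5.3.** *Let $X$ be arbitrary and $\kappa\ge1$. If there is a $\kappa$-universal adaptive design of size $n$, then there is an $18\kappa$-universal fixed design of size at most $36\kappa^2n$.*

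**Proof.** Take $F=\{A^*z:\|z\|\le1\}$, so that $\|x\|_F=\|Ax\|$ and $r_n^{\rm ada}\le\kappa\delta$. The proof of Theorem 4.1 gives $W\in\mathcal W_n$ with $\omega(W)\le3\kappa\delta$. By scaling,

$$\|Ax\|\le3\kappa\max\{\delta,\|W^{1/2}Ax\|\},\qquad x\in K .$$

Let $Q$ be the spectral projection of $W$ for the eigenvalues above $(6\kappa)^{-2}$. Its rank is at most $36\kappa^2n$, and $W\le Q+(6\kappa)^{-2}I$. If $x\in K$ and $\|QAx\|\le\delta$, then $\|Ax\|\le3\kappa\delta+\|Ax\|/2$, and hence $\|Ax\|\le6\kappa\delta$.

For every one-element family $\{f\}$ we therefore have $\omega(Q)\le6\kappa\,\omega(I)$. The claim follows from (6) and (7). ∎

## 6. SUMMARY

For designs which are independent of the functional, $\Omega_n$ plays the role of Donoho's modulus. It gives the accuracy of linear strategies with random designs on every class. On balls of type 2 it gives the accuracy of all methods, for every operator, family of functionals, noise level and design size. An optimal design measures a subspace of dimension at most $n$ completely, and treats the remainder by $n$ Gaussian measurements. Under the entropy condition (22), the simpler quantity $\omega_n$ gives the accuracy of all methods on every class.

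Two questions are not settled here. We have not characterized nonlinear methods when the space fails to have type 2 and (22) fails as well. Nor have we determined the complexity of fixed designs for a general restricted family of functionals. By Example 2, it can be larger than that of random designs by a power of $1/\delta$.

## REFERENCES

1. N. Alon, Y. Matias, and M. Szegedy, The space complexity of approximating the frequency moments, *J. Comput. System Sci.* **58** (1999), 137–147.
2. R. S. Anderssen, The linear functional strategy for improperly posed problems, in "Inverse Problems" (J. R. Cannon and U. Hornung, Eds.), Birkhäuser, Basel, 1986.
3. A. Andoni, J. Błasiok, and A. Filtser, Communication complexity of inner product in symmetric normed spaces, in "Innovations in Theoretical Computer Science," 2023.
4. E. Arias-Castro, E. J. Candès, and M. A. Davenport, On the fundamental limits of adaptive sensing, *IEEE Trans. Inform. Theory* **59** (2013), 472–481.
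5. A. Cohen, W. Dahmen, and R. DeVore, Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.* **22** (2009), 211–231.
6. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* **22** (1994), 238–270.
7. S. Heinrich, Lower bounds for the complexity of Monte Carlo function approximation, *J. Complexity* **8** (1992), 277–300.
8. A. Juditsky and A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, *Ann. Statist.* **46** (2018), 1603–1629.
9. D. Krieg, E. Novak, and M. Ullrich, On the power of adaption and randomization, *Forum Math. Sigma* **13** (2025).
10. D. Krieg and M. Ullrich, Approximation of functions: Optimal sampling and complexity, arXiv:2602.02066, 2026.
11. R. J. Kunsch, E. Novak, and M. Wnuk, Randomized approximation of summable sequences: Adaptive and non-adaptive, *J. Approx. Theory* **304** (2024).
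12. R. J. Kunsch and M. Wnuk, Uniform approximation of vectors using adaptive randomized information, preprint, 2024.
13. P. Mathé, Random approximation of Sobolev embeddings, *J. Complexity* **7** (1991), 261–281.
14. P. Mathé and S. V. Pereverzev, Direct estimation of linear functionals from indirect noisy observations, *J. Complexity* **18** (2002), 500–516.
15. E. Price and D. P. Woodruff, $(1+\varepsilon)$-approximate sparse recovery, in "52nd IEEE Symposium on Foundations of Computer Science," 2011.
16. F. Pukelsheim, "Optimal Design of Experiments," Wiley, New York, 1993.
17. C. Schütt, Entropy numbers of diagonal operators between symmetric Banach spaces, *J. Approx. Theory* **40** (1984), 121–128.
18. J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, "Information-Based Complexity," Academic Press, Boston, 1988.
19. H. Triebel, "Fractals and Spectra," Birkhäuser, Basel, 1997.
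20. T. Zhang, Learning bounds for kernel regression using effective data dimensionality, *Neural Comput.* **17** (2005), 2077–2098.
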